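# The limits of time series causal inference with episodic exposures and outcome feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite causal inference with time series data, an effect on one outcome unit is learned by comparing exposed and unexposed periods that are close in time. When exposure comes in episodes, such comparisons exist only where it switches. We determine how much these switches can reveal about a constant effect. We assume independent Gaussian errors, an unknown trend with $K$ bounded derivatives in rescaled time, and a binary exposure with order $m$ runs of comparable length over $T$ periods. If the exposure does not respond to outcomes, the minimax error has order $(mT)^{-K/(2K+1)}+T^{-1/2}$. If it may respond to past outcomes through an unknown rule, we show that the order is $\min\{T^{-K/(2K+1)},m^{-K}\}+T^{-1/2}$, up to logarithmic factors. In the worst case, and up to these factors, as many as $T^{1/(2K+1)}$ episodes are therefore no more informative than one. The lower bound holds for every estimator and rests on a stopping rule that disguises a jump as a smooth change. We obtain the corresponding rate for every feedback delay and time scale of the trend. In contrast, feedback does not change the rate for the carryover effect of a majority rule whose window is shorter than the runs.

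## 1 Introduction

Observational studies often follow one unit while its exposure turns on and off. In bipartite settings, this exposure is produced by treatments applied to other units and transmitted through a network. Song and Papadogeorgou (2024) developed a framework for such studies. They match exposed and unexposed periods that are close in time, and bound the bias of the resulting estimators under a smooth temporal trend.

In this manuscript, we ask how far any method can improve on these estimators when exposure is persistent. Their assumptions require the current error to be unrelated to current and recent treatments. This allows an outcome to influence later treatments, which we call *feedback*. Their bias calculations condition on the entire exposure path, and so address the case without feedback. We show that the two cases have polynomially different minimax rates.

Existing work on a single switch at a fixed date treats the problem as a regression discontinuity in time (Hausman and Rapson, 2018; Zhao and Song, 2026). The rate for one discontinuity is classical (Porter, 2003). For a fixed exposure path, optimal estimation follows from the theory of linear functionals over convex classes (Donoho, 1994; Armstrong and Kolesár, 2018).

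That feedback biases particular estimators is also well known (Ashenfelter, 1978; Nickell, 1981). Mikusheva and Sølvsten (2023) derive the bias of least squares with many weakly exogenous regressors, and correct it when feedback is linear and lasts finitely many periods. Iannelli and Ai (2026) study user-timed events and show that an unobserved state can prevent identification. The closest lower bounds we know concern linear models in which all regressors may be chosen adaptively, where the error for one coefficient grows with the dimension (Khamaru et al., 2021; Lin et al., 2023). They do not apply here, since calendar time is not adaptive and our only adaptive regressor is binary and rarely changes.

Our contributions, under the Gaussian model with constant effects and runs of comparable length in Section 3, are the following: (a) We determine the minimax error for every feedback delay, up to logarithmic factors (Section 4.2). The lower bound is our main result. (b) We construct stopping rules under which a shift of a Gaussian vector is almost undetectable, even when the stopping time is observed (Section 4.3). (c) We show that feedback affects the immediate and carryover effects differently (Section 4.4). (d) We give a lower bound for matching and all other nonnegative weighting schemes that holds even without feedback (Section 4.5). We close with a discussion (Section 5). All proofs are in the Supplement.

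## 2 Episodes of exposure and feedback

In the wildfire study of Song and Papadogeorgou (2024), smoke days cluster in late summer and fall, which limits the number of matches. Cycling is unlikely to affect wildfires, so feedback can reasonably be excluded there. Other bipartite applications are different. A power plant may curtail production after nearby hospital admissions rise, and a seller may begin a discount after weak sales. The resulting exposure persists, and its starting date depends on recent outcomes.

It is tempting to view each switch as a replicate of an interrupted time series, so that averaging over switches improves precision. Our results describe when this reasoning fails.

## 3 Time series with an episodic exposure

### 3.1 Potential outcomes and the temporal trend

We observe a binary exposure $E_t$ and an outcome $Y_t=Y_t(E_t)$ for $t=1,\dots,T$. Fix an integer $K\ge1$ and a time scale $B\ge1$.

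**Assumption 1** (Outcome model). The potential outcomes are $Y_t(e)=\beta e+f(t)+\epsilon_t$, where $\beta\in\mathbb R$ and the $\epsilon_t$ are independent $N(0,1)$. The trend $f\in C^K(\mathbb R)$ satisfies $\sup|f^{(k)}|\le B^{-k}$ for $k=1,\dots,K$.

The choice $B=T$ corresponds to a smooth function of rescaled time $t/T$. Smaller values accommodate seasonality. We add a carryover effect in Section 4.4.

### 3.2 Episodes and feedback: assumptions

A *run* is a maximal interval on which the exposure is constant. A *switch* is a period $\tau\ge2$ with $E_\tau\ne E_{\tau-1}$. Let $D\ge2K$ be an integer with $T\ge12D$, and put $m=T/D$.

**Assumption 2** (Episodes). Almost surely, $E_1=0$ and every run has length between $D$ and $6D$.

The number $M$ of switches then satisfies $m/12\le M\le m$.

**Assumption 3** (Feedback delay). For a given $d\in\{0,1,\dots,\infty\}$,
$$E_t=\Phi_t(U,Y_1,\dots,Y_{t-d-1}),$$
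where the functions $\Phi_t$ are unknown and $U$ is a random element independent of the errors.

When $d=0$, the exposure may depend on all past outcomes. When $d=\infty$, there is no feedback. In every case, $(E_1,\dots,E_t)$ is independent of $\epsilon_t$.

To embed this model in the bipartite framework, take one interventional unit with treatment $A_t=E_t$, a constant connection, and no covariates. The unconfoundedness assumption of Song and Papadogeorgou (2024, Assumption 3) then holds for every $d$, as does the outcome model of their Theorem 2. Our lower bounds therefore also hold in their larger model, even if treatments and the network are observed.

We study the minimax risk
$$\mathcal R(d)=\inf_{\widehat\beta}\ \sup\ \mathbb E|\widehat\beta-\beta|.$$
The supremum is over all effects, trends and exposure mechanisms satisfying Assumptions 1–3. Estimators may use $K,B,D$ and $d$. Throughout, $c$ and $C$ are positive constants that depend only on $K$, and $\asymp$ denotes equality up to such constants.

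## 4 Estimation

### 4.1 Three estimators

For an integer $1\le h\le D/(2K)$ and a switch $\tau$, define
$$\Delta_\tau=-\frac{E_\tau-E_{\tau-1}}{h}\sum_{t=\tau-h}^{\tau-1}\sum_{k=0}^K(-1)^k\binom Kk Y_{t+kh}. \tag{1}$$
This contrast retains the jump at $\tau$ and removes polynomial trends of degree below $K$. The *pooled estimator* averages $\Delta_\tau$ over all switches. The *single-switch estimator* uses only the first switch.

The *filter estimator* weights each outcome using only current and past exposures, in the spirit of forward orthogonal deviations (Arellano and Bover, 1995). Let $(\mathsf A_hu)_t=h^{-1}\sum_{j=0}^{h-1}u_{t-j}$, and set
$$\kappa=8\pi K,\qquad J=\lceil400\cdot2^K\kappa\rceil,\qquad h_j=2^{j-1}\lceil5\kappa\rceil D.$$
Let $\widetilde E_t=E_t$ for $1\le t\le T-Kh_J$, and $\widetilde E_t=0$ at all other integers. The estimator is
$$\frac{\sum_tW_tY_t}{\sum_tW_tE_t},\qquad W=\frac1J\sum_{j=1}^J(I-\mathsf A_{h_j})^K\widetilde E. \tag{2}$$
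We use it only when $m$ exceeds a constant. Its constants are chosen for ease of proof.

### 4.2 Minimax rates

We first record the benchmark, which follows from standard arguments.

**Theorem 1** (No feedback). Under Assumptions 1–3 with $d=\infty$,
$$\mathcal R(\infty)\asymp r_\infty:=B^{-K}+(mB)^{-K/(2K+1)}+T^{-1/2}.$$

For finite $d$, define
$$r_d=r_\infty+\min\Big\{B^{-K/(2K+1)},\ (D/B)^K,\ (md)^{-1/2}\Big\},$$
where the last entry is infinite if $d=0$.

**Theorem 2** (Feedback). Under Assumptions 1–3, for every $d$,
$$c\,(\log T)^{-K-2}\,r_d\ \le\ \mathcal R(d)\ \le\ C\,(\log T)^{1/2}\,r_d .$$

The three entries of the minimum correspond to the single-switch, filter and pooled estimators. According to Theorem 2, no procedure improves on the best of them by more than logarithmic factors. For $B=T$, the rates are as follows.

| Number of episodes | No feedback | Feedback with $d=0$, up to logarithms |
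|---|---|---|
| $m\le T^{1/(2K+1)}$ | $(mT)^{-K/(2K+1)}$ | $T^{-K/(2K+1)}$ |
| $T^{1/(2K+1)}\le m\le T^{1/(2K)}$ | $(mT)^{-K/(2K+1)}$ | $m^{-K}$ |
| $m\ge T^{1/(2K)}$ | $T^{-1/2}$ | $T^{-1/2}$ |

In the first row, an analyst facing unknown feedback can discard every switch but one at only a logarithmic cost. For example, with $K=1$ and $m\asymp T^{1/3}$, feedback changes the exponent from $4/9$ to $1/3$.

The theorem also shows how slow feedback must be to become harmless. Whenever $r_0$ is polynomially larger than $r_\infty$, a delay of order $1/(mr_\infty^2)$ is necessary and sufficient, up to logarithms, to recover $r_\infty$.

### 4.3 How feedback disguises an effect

Informally, a switch that tends to follow negative errors creates an apparent upward jump. A switch that tends to follow positive errors hides part of a real jump. Matching these average profiles is not enough for a lower bound, because repeated jumps also affect the second and higher moments of the series. We need to match the entire joint distribution of outcomes and switch times.

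The next lemma provides the tool. Let $V_1\subseteq\dots\subseteq V_n$ be subspaces of $\mathbb R^p$, and let $Z\sim N(0,I_p)$. A *stopping rule* is a random time $\tau\in\{1,\dots,n+1\}$ such that, for each $t\le n$, $P(\tau=t\mid Z)$ depends only on the projection of $Z$ onto $V_t$.

**Lemma 1** (A hidden shift). Let $q\ge\max\{2,\log n\}$ be an integer. Suppose that $v_t\in V_t$ and $\alpha_t\in(0,1/2]$ satisfy
$$\|v_t\|\le\frac1{4000\,q^{3/2}},\qquad\sum_{t=1}^n\alpha_t\le q .$$
Put $x_t=v_t-\sum_{s\le t}\alpha_sv_s$. There are stopping rules $\tau$ and $\tau'$, for standard Gaussian vectors $Z$ and $Z'$ respectively, and a coupling of $(Z,\tau)$ with $(Z',\tau')$ such that
$$P\big(\tau=\tau'\le n,\ Z+x_\tau=Z'\big)\ \ge\ 1-13\cdot5^{-q}-2\prod_{t=1}^n(1-\alpha_t).$$

In our application, $Z$ contains the errors and the coefficients of a random trend. Adding $x_\tau$ converts a smooth ramp into a jump at $\tau$. We take $q$ of order $\log T$, so that the coupling succeeds at all switches simultaneously with high probability.

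The proof combines the generating function from Euler–Maclaurin summation with the Wick transform (Janson, 1997). A result in a similar spirit, with a different construction, is that of Rásonyi, Schachermayer and Warnung (2009), who hide a Brownian drift by predictable changes of sign.

### 4.4 The carryover effect

Consider the majority rule
$$R_t=I\Big(\sum_{l=1}^{2\ell-1}E_{t-l}\ge\ell\Big),$$
with $E_t=0$ for $t\le0$. Song and Papadogeorgou (2024) use $\ell=4$.

**Corollary 1.** Let $1\le\ell\le D/2$. Replace $\beta e$ in Assumption 1 by $\beta_1e+\beta_2r$, where $r$ is the value of $R_t$ and both coefficients are unknown. Keep Assumptions 2 and 3. For every $d$:

1. The minimax risk for the carryover effect $\beta_2$ has order $r_\infty+(m\ell)^{-1/2}$.
2. The minimax risk for the immediate effect $\beta_1$ has order $r_d+(m\ell)^{-1/2}$, up to the logarithmic factors of Theorem 2.

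The rate for the carryover effect is thus unaffected by feedback. The reason is that each switch of $R_t$ is known $\ell$ periods in advance.

### 4.5 The cost of matching

The 1-1, 1-2 and 1-1/2 matching estimators of Song and Papadogeorgou (2024) are differences of two weighted averages with nonnegative weights. This restriction has its own cost.

**Proposition 1.** Suppose that Assumption 1 holds, $D\le B$, $D$ divides $T$, and the exposure starts at zero and switches deterministically every $D$ periods. There is an admissible trend with the following property. Let $w_t\ge0$ be any nonrandom weights that sum to one within each exposure group, and let $\widehat\beta=\sum_t(2E_t-1)w_tY_t$. Then
$$\mathbb E\widehat\beta-\beta\ge c\,D^{K-1}B^{-K},\qquad\mathbb E|\widehat\beta-\beta|\ge c\,(D/B)^{K/3}\,T^{-1/3}.$$

No choice of tuning parameters that returns a match can reduce the bias below the first bound. For $B=T$, the second bound is $c(m^KT)^{-1/3}$. This is polynomially slower than Theorem 1 when $K\ge2$ and $m\asymp T^\mu$ with $\mu<1/(2K)$.

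## 5 Discussion

For episodic exposures, the precision gained by pooling switches can depend entirely on excluding or delaying feedback. Unconfoundedness at each period does not secure it. The bipartite structure can help here, since feedback requires a path from the outcome unit back to the interventional units or the network. Subject knowledge may rule out such a path or bound its speed.

Several questions remain. First, we have not determined the exact logarithmic factor in Theorem 2. Second, the lower bound uses an unknown mechanism that is tailored to the trend and confines switches to particular windows. It does not cover a known mechanism or one restricted to a parametric family. Third, our upper bounds assume constant effects, runs of comparable length and no covariates. It would be useful to relax these conditions.

---

# Supplementary materials

## A Proofs of the upper bounds

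Let $\mathcal G_t=\sigma(U,\epsilon_1,\dots,\epsilon_t)$. By Assumption 3, the exposures up to period $t+d$ are $\mathcal G_{t-1}$-measurable. We call bounded weights $W_t$ *predictable* if each $W_t$ is $\mathcal G_{t-1}$-measurable. For such weights,
$$\mathbb E\Big(\sum_tW_t\epsilon_t\Big)^2=\mathbb E\sum_tW_t^2 .$$

### A.1 The pooled estimator

In (1), the term $k=0$ precedes the switch and all other terms lie in the run that follows it. Hence the exposure contributes exactly $\beta$ to $\Delta_\tau$. The trend contributes at most $(h/B)^K$ in absolute value. The squared weights in (1) sum to at most $4^K/h$.

The windows $[\tau-h,\tau+Kh)$ of different switches are disjoint. The weight of $Y_t$ in $\sum_\tau\Delta_\tau$ depends only on $E_1,\dots,E_{t+h}$, so it is predictable if $h\le d$. Since $m/12\le M\le m$, the pooled estimator satisfies
$$\mathbb E|\widehat\beta-\beta|\le(h/B)^K+C(mh)^{-1/2}\qquad\text{for }h\le d. \tag{S.1}$$

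The two terms balance at
$$h_*=(B^{2K}/m)^{1/(2K+1)},$$
where both have order $(mB)^{-K/(2K+1)}$. Let $h_{\rm opt}$ be the integer part of the point of $[1,D/(2K)]$ nearest to $h_*$. If $h_*<1$, then $m^{-1/2}<B^{-K}$. If $h_*>D/(2K)$, then $mh_{\rm opt}\asymp T$. In all cases, the right side of (S.1) at $h_{\rm opt}$ is at most $Cr_\infty$. This proves the upper bound of Theorem 1.

For $1\le d<\infty$, taking $h=\min\{h_{\rm opt},d\}$ gives
$$\mathcal R(d)\le C\{r_\infty+(md)^{-1/2}\}. \tag{S.2}$$

### A.2 The single-switch estimator

For each deterministic $\tau$, the error term in (1) is, up to sign, a centered Gaussian variable with variance at most $4^K/h$. The expected maximum of their absolute values is at most $C(\log T/h)^{1/2}$. This bound holds however the switch is selected. Taking $h=\lfloor\min\{D/(2K),B^{2K/(2K+1)}\}\rfloor$ gives
$$\mathcal R(d)\le C(\log T)^{1/2}\{B^{-K/(2K+1)}+D^{-1/2}\}. \tag{S.3}$$

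### A.3 The filter estimator

Assume $m\ge m_0$, for a sufficiently large $m_0$ depending only on $K$. The weights in (2) are predictable, supported on $\{1,\dots,T\}$, and bounded by $2^K$. Thus $\mathbb E|\sum_tW_t\epsilon_t|\le2^K\sqrt T$.

The adjoint of $(I-\mathsf A_h)^K$ is an average of $K$-fold differences with steps at most $h$. Therefore
$$\Big|\sum_tW_tf(t)\Big|\le T(h_J/B)^K\le CT(D/B)^K .$$

It remains to bound the denominator from below. For $|\omega|\le\pi$, the Fourier multiplier $a_h$ of $\mathsf A_h$ satisfies
$$|a_h(\omega)|\le\min\{1,\pi/(h|\omega|)\},\qquad|1-a_h(\omega)|\le h|\omega| .$$
If $h|\omega|\ge\kappa$, then $\operatorname{Re}(1-a_h)^K\ge1/2$. Otherwise, $|1-a_h|^K\le2^{K-1}h|\omega|$. Summing over the dyadic scales gives
$$\frac1J\sum_{j=1}^J\operatorname{Re}(1-a_{h_j}(\omega))^K\ge\frac12I(|\omega|\ge\kappa/h_1)-\frac1{400}. \tag{S.4}$$

Let $Q$ be the part of $\sum_t\widetilde E_t^2$ carried by the frequencies $|\omega|\ge\kappa/h_1$. For $m_0$ large, at least $m/12$ switches $\tau$ satisfy $\tau+D-1\le T-Kh_J$. For each of them, $\widetilde E_t\ne\widetilde E_{t-D}$ throughout $[\tau,\tau+D)$. By Parseval's identity,
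$$\frac T{12}\le\sum_t(\widetilde E_t-\widetilde E_{t-D})^2\le4Q+(\kappa D/h_1)^2\,T\le4Q+\frac T{25}.$$
Hence $Q\ge T/100$, and (S.4) gives $\sum_tW_t\widetilde E_t\ge T/400$.

Replacing $\widetilde E$ by $E$ changes this sum by at most $2^KKh_J$, which is at most $T/800$ for $m_0$ large. We conclude that
$$\mathcal R(d)\le C\{(D/B)^K+T^{-1/2}\}\qquad\text{for }m\ge m_0. \tag{S.5}$$

### A.4 Completing the upper bound of Theorem 2

If $D\ge B^{2K/(2K+1)}$, the smaller of the first two entries in $r_d$ is $B^{-K/(2K+1)}$, and (S.3) attains it up to the factor $(\log T)^{1/2}$. Otherwise, the smaller entry is $(D/B)^K$, and we use (S.5) if $m\ge m_0$. If $m<m_0$, we use (S.3), noting that $B^{-K/(2K+1)}<D^{-1/2}\le CT^{-1/2}$. The third entry is covered by (S.2). ∎

## B Proof of the lower bound without feedback

We use the method of two mixtures (Tsybakov, 2009, Chapter 2). Suppose $P_0$ and $P_1$ are mixtures of admissible data distributions with $\beta=0$ and $\beta=b>0$, respectively. Every estimator satisfies
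$$\mathbb E_0|\widehat\beta|+\mathbb E_1|\widehat\beta-b|\ge b\{1-\mathrm{TV}(P_0,P_1)\}.$$
Thus $\mathrm{TV}(P_0,P_1)\le1/2$ implies a minimax risk of at least $b/4$.

Divide $\{1,\dots,T\}$ into an odd number of consecutive blocks with lengths in $[D,2D]$. This is possible with the number of blocks equal to the largest odd integer not exceeding $m$. Consider a path that starts at zero and has exactly one switch in each even-numbered block, and no others. Any such path satisfies Assumption 2.

Fix a nondecreasing $C^\infty$ function $\rho$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$.

Fix a path as above, with switches $\tau_j$, and an integer $1\le h\le\min\{D,B\}$. Compare the pair $(\beta,f)=(b,0)$ with the pair
$$\beta=0,\qquad f(t)=b\sum_j(-1)^{j-1}\rho\big((t-\tau_j+h)/h\big).$$
The ramps are disjoint, so this trend is admissible when $b=c(h/B)^K$ with $c$ small. The squared distance between the two mean vectors is at most $m(h-1)b^2$.

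The choice $h=1$ gives the lower bound $cB^{-K}$. If $1\le h_*\le D$, the choice $h=\lfloor h_*\rfloor\le B$ gives $c(mB)^{-K/(2K+1)}$. Comparing $(0,0)$ with $(cT^{-1/2},0)$ gives $cT^{-1/2}$. If $h_*<1$ or $h_*>D$, the term $(mB)^{-K/(2K+1)}$ is dominated by $B^{-K}$ or $T^{-1/2}$, respectively. This proves Theorem 1. ∎

## C Proof of Lemma 1

### C.1 Two exact identities

For $\zeta\in\mathbb C^p$, write $\omega_t=\langle v_t,\zeta\rangle$, using the bilinear pairing, and define the seminorm
$$\nu(\zeta)=6q\max_{t\le n}|\omega_t| .$$
Put $x_{n+1}=-\sum_{s\le n}\alpha_sv_s$. For every $t\le n+1$, we have $|\langle x_t,\zeta\rangle|\le\nu(\zeta)/3$.

On a neighborhood of $\{\nu\le1\}$, define the analytic functions
$$\pi_t=\frac{\exp(\alpha_t\omega_t)-1}{\exp(\omega_t)-1},\qquad\Psi_t=\pi_t\prod_{s<t}(1-\pi_s),\qquad\Psi_{n+1}=\prod_{s\le n}(1-\pi_s),$$
with $\pi_t=\alpha_t$ when $\omega_t=0$. The numbers $w_t=\Psi_t(0)$ are positive, and $w_{n+1}=\prod_t(1-\alpha_t)$.

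Let $\widetilde\pi_t=\pi_t\exp\{(1-\alpha_t)\omega_t\}$. The definition of $\pi_t$ gives
$$1-\widetilde\pi_t=(1-\pi_t)\exp(-\alpha_t\omega_t).$$
Thus $\Psi_t\exp\langle x_t,\zeta\rangle$ is obtained from $\Psi_t$ by replacing every $\pi_s$ with $\widetilde\pi_s$. Both of the following sums therefore telescope:
$$\sum_{t=1}^{n+1}\Psi_t=1,\qquad\sum_{t=1}^{n+1}\Psi_t\exp\langle x_t,\zeta\rangle=1. \tag{S.6}$$

### C.2 Polynomial truncation

For $|\omega|\le1$, the function $g(\omega)=(\exp\omega-1)/\omega$ satisfies $|g(\omega)-1|\le0.72|\omega|$. Since $\pi_t=\alpha_tg(\alpha_t\omega_t)/g(\omega_t)$, it follows that
$$|\pi_t-\alpha_t|\le2\alpha_t|\omega_t|\qquad\text{for }|\omega_t|\le1/2 .$$
Hence $|\pi_t|\le\alpha_t(1+2|\omega_t|)$ and $|1-\pi_t|\le(1-\alpha_t)(1+4\alpha_t|\omega_t|)$. Using $\sum_t\alpha_t\le q$, we obtain $|\Psi_t|\le\mathrm e\,w_t$ on $\{\nu\le1\}$.

Let $\Psi_{t,k}$ be the homogeneous Taylor term of degree $k$. Cauchy's estimate, applied to $\lambda\mapsto\Psi_t(\lambda\zeta)$, gives
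$$|\Psi_{t,k}(\zeta)|\le\mathrm e\,w_t\,\nu(\zeta)^k\qquad\text{for all }\zeta\in\mathbb C^p. \tag{S.7}$$

Define
$$P_t=\sum_{k<q}\Psi_{t,k},\qquad\Xi=\sum_{t=1}^{n+1}P_t\exp\langle x_t,\zeta\rangle-1 .$$
The polynomials $P_t$ have real coefficients and sum to one. For $t\le n$, $P_t$ depends only on $\omega_1,\dots,\omega_t$. We claim that
$$|\Xi(\zeta)|\le12\{2\nu(\zeta)\}^q\qquad\text{whenever }\nu(\operatorname{Re}\zeta)\le1. \tag{S.8}$$

In this region, $|\exp\langle x_t,\zeta\rangle|\le2$. If $\nu(\zeta)\le1/2$, then (S.6) and (S.7) give
$$|\Xi|\le2\mathrm e\sum_{k\ge q}\nu^k\le4\mathrm e\,\nu^q .$$
If $\nu(\zeta)>1/2$, then (S.7) gives
$$|\Xi|\le1+2\mathrm e\sum_{k<q}\nu^k\le(1+4\mathrm e)(2\nu)^q .$$
This proves (S.8).

### C.3 From polynomials to probabilities

Let $\gamma$ be the standard Gaussian density. For $z\in\mathbb R^p$, define the Wick transform $\mathcal WF(z)=\mathbb EF(z+\mathrm iZ)$. For $F=\exp\langle u,\cdot\rangle$, we have $\gamma(z)\mathcal WF(z)=\gamma(z-u)$. Differentiating in $u$ shows that, for every polynomial $P$ and every $x\in\mathbb R^p$,
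$$\gamma(z-x)\,\mathcal WP(z-x)=\gamma(z)\,\mathcal W[P\exp\langle x,\cdot\rangle](z). \tag{S.9}$$

Set
$$p_t=\mathcal WP_t,\qquad\widetilde p_t(z)=p_t(z-x_t)\exp\{\langle x_t,z\rangle-\|x_t\|^2/2\}.$$
These functions are real. For $t\le n$, both depend only on the projection of $z$ onto $V_t$. By construction and (S.9),
$$\sum_{t=1}^{n+1}p_t=1,\qquad\sum_{t=1}^{n+1}\widetilde p_t=1+\mathcal W\Xi .$$

A standard normal variable has $L^q$ norm at most $\sqrt q$. Therefore
$$\|\nu(Z)\|_{L^q}\le6q\,n^{1/q}\sqrt q\,\max_t\|v_t\|\le1/200. \tag{S.10}$$
If $\nu(z)\le1/20$, it follows that $\|\nu(z+\mathrm iZ)\|_{L^q}\le1/10$. For such $z$, (S.7) and (S.8) give
$$|p_t(z)-w_t|\le\mathrm e\,w_t\sum_{k\ge1}10^{-k}\le w_t/3,\qquad|\mathcal W\Xi(z)|\le12\cdot5^{-q}. \tag{S.11}$$

### C.4 The stopping rules

For $t\le n$, define recursively
$$p_t^*=\min\Big\{\max(p_t,0),\ 1-\sum_{s<t}p_s^*\Big\},$$
and assign the remaining probability to $n+1$. Define $\widetilde p_t^*$ from $\widetilde p_t$ in the same way. Let $\tau$ and $\tau'$ have conditional probabilities $p_t^*(Z)$ and $\widetilde p_t^*(Z')$. Both are stopping rules.

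Let $G=\{z:\nu(z)\le1/40\}$. By (S.10) and Markov's inequality, $P(Z\notin G)\le5^{-q}$. Moreover,
$$\nu(x_t)\le12q^2\max_s\|v_s\|^2\le1/40 .$$
Thus, for $z\in G$, (S.11) applies at $z$ and at every point $z-x_t$.

At each point $z-x_t$, the values $p_1,\dots,p_{n+1}$ are positive and sum to one, so the truncation defining $p^*$ has no effect. The density of $(Z+x_\tau,\tau)$ at $(z,t)$, for $z\in G$ and $t\le n$, is therefore
$$\gamma(z-x_t)p_t(z-x_t)=\gamma(z)\widetilde p_t(z).$$
The density of $(Z',\tau')$ at the same point is $\gamma(z)\widetilde p_t^*(z)$, which is no larger.

On $G$, all the $\widetilde p_t$ are positive and $\widetilde p_{n+1}\le2w_{n+1}$. Hence
$$\sum_{t\le n}\widetilde p_t^*(z)=\min\Big\{1,\sum_{t\le n}\widetilde p_t(z)\Big\}\ge1-12\cdot5^{-q}-2w_{n+1}.$$
The two distributions thus share mass at least $1-13\cdot5^{-q}-2w_{n+1}$ on $\{t\le n\}$. A maximal coupling proves the lemma. ∎

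## D Proof of the lower bound with feedback

### D.1 Reductions

Let $H_*=\min\{D,B^{2K/(2K+1)}\}$. The smaller of the first two entries in $r_d$ equals $(H_*/B)^K$. Since $\mathcal R(d)\ge\mathcal R(\infty)\ge cr_\infty$, it suffices to show
$$\mathcal R(d)\ge c(\log T)^{-K-2}\min\{(H_*/B)^K,(md)^{-1/2}\}. \tag{S.12}$$
We may assume $d\le D/2$, since otherwise $(md)^{-1/2}\le(2/T)^{1/2}$.

Set
$$q=\lceil4\log T\rceil,\qquad H=\Big\lfloor\min\Big\{B^{2K/(2K+1)},\frac D{2q+4}\Big\}\Big\rfloor,\qquad n=qH .$$
If $H<2$, then $H_*\le4q+8$, and (S.12) follows from $\mathcal R(d)\ge cB^{-K}$. We therefore assume $H\ge2$, in which case $H\ge H_*/(4q+8)$.

For a small constant $c_1\le1$, put
$$a=c_1q^{-1/2}(H/B)^K,\qquad b=\min\Big\{\frac a{44000\,q^{3/2}},\ \frac12(md)^{-1/2}\Big\}.$$
Then $a\le H^{-1/2}$, and $b$ is at least a constant multiple of the right side of (S.12). We construct two mixtures with $\beta=0$ and $\beta=b$.

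### D.2 Disguising one switch

A *cell* consists of the periods with local time $u\in\{-H+1,\dots,(q+1)H\}$. Its length is $(q+2)H\le D/2$. For real $u$ and $i=0,\dots,q-1$, define
$$S(u)=\exp\Big(-\int_{-\infty}^{u/H}\rho\Big)\{1-\rho(u/H-q)\},\qquad g_i(u)=\rho(u/H-i+1)\,\frac{S(u)}{S(iH)} .$$
The function $S$ equals one for $u\le0$ and zero for $u\ge(q+1)H$. The function $g_i$ vanishes outside $((i-1)H,(q+1)H)$, and equals $S/S(iH)$ for $u\ge iH$.

For $k\le K$ and $u\ge(i-1)H$, differentiation gives $|g_i^{(k)}(u)|\le CH^{-k}\exp(i-u/H)$. Summing the geometric series, we have
$$|S^{(k)}(u)|+\sum_i|g_i^{(k)}(u)|\le CH^{-k}\qquad\text{for all }u\text{ and }k\le K. \tag{S.13}$$

Let $Z=(\xi,\eta)$ be standard Gaussian. Here $\xi=(\xi_0,\dots,\xi_{q-1})$, and $\eta$ has one coordinate for each period of the cell. Let $V_t$ be spanned by all the $\xi$-coordinates and the coordinates $\eta_u$ with $u<t$. Define the linear map
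$$(\Gamma Z)(u)=a\sum_i\xi_ig_i(u)+\eta_u .$$

For $1\le t\le n$, put $\alpha_t=1-S(t)/S(t-1)$. Then
$$0<\alpha_t\le1/H,\qquad\sum_t\alpha_t\le q,\qquad\prod_t(1-\alpha_t)=S(n)\le\mathrm e^{1-q}.$$

For $iH<t\le(i+1)H$, let $b_t=bS(iH)/S(t)\le\mathrm e\,b$. Define $v_t\in V_t$ by the following coordinates:

- its $\xi_i$-coordinate is $b_t/a$, and its other $\xi$-coordinates are zero;
- its $\eta_u$-coordinate is $-b_tg_i(u)I(u<t)$.

At most $2H$ of the $\eta$-coordinates are nonzero, and $g_i\le\mathrm e$. Therefore
$$\|v_t\|^2\le\mathrm e^2b^2(a^{-2}+2\mathrm e^2H)\le(11b/a)^2 .$$
All conditions of Lemma 1 hold. Its coupling fails with probability at most $19\mathrm e^{-q}\le19T^{-4}$.

By construction, $(\Gamma v_t)(u)=b\,I(u\ge t)S(u)/S(t)$. Since $\alpha_s/S(s)=1/S(s)-1/S(s-1)$, a telescoping sum gives
$$\sum_{s\le t}\alpha_s(\Gamma v_s)(u)=b\,S(u)\Big\{\frac1{S(\min(t,u))}-1\Big\}.$$
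Considering $u<t$ and $u\ge t$ separately, we obtain
$$(\Gamma x_t)(u)=b\,I(u\ge t)-b\{1-S(u)\}.$$
Whenever the coupling succeeds, we thus have $\tau=\tau'$ and, throughout the cell,
$$(\Gamma Z)(u)+b\,I(u\ge\tau)=(\Gamma Z')(u)+b\{1-S(u)\}. \tag{S.14}$$

### D.3 The two mixtures

Place a cell at the beginning of each even-numbered block from Supplement B. Give the $j$th cell the sign $\sigma_j=(-1)^{j-1}$. Draw independent standard Gaussian vectors $\xi^{(j)}$, independently of the errors. Let $Z^{(j)}$ consist of $\xi^{(j)}$ and $\sigma_j$ times the errors in cell $j$.

Write $g_{ji}$ and $S_j$ for the translates of $g_i$ and $S$ to cell $j$. Define two distributions of the data.

- Under $P_1$, the effect is $\beta=b$ and the trend is $f_1=\sum_j\sigma_j\,a\sum_i\xi_i^{(j)}g_{ji}$. We apply the rule $\tau$ to $Z^{(j)}$ and switch the exposure at local time $\tau+d$.
- Under $P_0$, the effect is $\beta=0$ and the trend is $f_0=f_1+b\sum_j\sigma_j(1-S_j)$. We apply the rule $\tau'$ to $Z^{(j)}$ and switch the exposure at local time $\tau'+d$.

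The rules use independent uniform variables in different cells. Specifically, each stops when its cumulative stopping probability first reaches the uniform variable. These variables constitute $U$.

We check admissibility for fixed values of the $\xi^{(j)}$. Cells have length at most $D/2$ and $d\le D/2$, so each switch lies in its block. Assumption 2 therefore holds.

The event $\{\tau\le t\}$ depends only on $U$ and the errors before $t$, and likewise for $\tau'$. For fixed $\beta$ and $f$, these errors are recovered recursively from $U$ and the past outcomes. Since the switch occurs $d$ periods after stopping, Assumption 3 holds.

Finally, consider the event $\Omega=\{\max_{j,i}|\xi_i^{(j)}|\le\sqrt q\}$. On $\Omega$, (S.13) and $H\le B$ show that both trends satisfy
$$|f^{(k)}|\le C(a\sqrt q+b)H^{-k}\le B^{-k},\qquad k=1,\dots,K,$$
provided that $c_1$ is small. Thus Assumption 1 holds on $\Omega$. There are at most $T$ coefficients, so $P(\Omega^c)\le2T\mathrm e^{-q/2}\le2/T$.

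### D.4 Their distance

Let $P_1'$ be the same as $P_1$, except that the mean outcome changes at $\tau$. The recorded exposure still switches at $\tau+d$.

Apply the coupling of Lemma 1 independently in each cell, and use identical errors outside the cells. If all couplings succeed, the exposure paths under $P_1'$ and $P_0$ agree. The outcomes agree inside the cells by (S.14). They also agree outside the cells, where both means alternate between $0$ and $b$. Hence
$$\mathrm{TV}(P_1',P_0)\le19T^{-3}.$$

Next, condition on the coefficients and on $U$. Under $P_1$ and $P_1'$, the stopping times are the same functions of the outcomes, because the means within a cell agree until stopping. The conditional means of the outcomes given their past differ by $b$ in exactly $d$ periods per switch. There are at most $m/2$ switches. The chain rule bounds the Kullback–Leibler divergence by $mdb^2/4\le1/16$. Pinsker's inequality and averaging give
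$$\mathrm{TV}(P_1,P_1')\le1/4 .$$

Conditioning the coefficients on $\Omega$ makes both mixtures admissible, and changes each by at most $2/T$ in total variation. Since $T\ge24$, the distance between the resulting mixtures is at most
$$\frac14+19T^{-3}+\frac4T<\frac12 .$$
Therefore $\mathcal R(d)\ge b/4$. This proves (S.12) and completes the proof of Theorem 2. ∎

## E Proofs for the carryover effect and for matching

### E.1 Proof of Corollary 1

The window defining $R_t$ has length $2\ell-1$ and is centered at $t-\ell$. The run containing $t-\ell$ has length at least $\ell$, so it occupies at least $\ell$ periods of this window. Hence $R_t=E_{t-\ell}$.

For the carryover effect, apply (1) at the switches $\tau+\ell$ of $R$, with $R$ in place of $E$ and $h=\min\{h_{\rm opt},\ell\}$. Each window lies in $[\tau,\tau+D)$, where $E$ is constant, so $\beta_1$ cancels. The weights depend only on current and past exposures and are predictable for every $d$. The argument for (S.1) shows that the pooled estimator $\widehat\beta_2$ has risk at most $C\{r_\infty+(m\ell)^{-1/2}\}$.

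For the immediate effect, apply the estimators of Section 4.1 to $Y_t-\widehat\beta_2R_t$. Each is a weighted sum whose weights depend only on the exposure path and have absolute sum at most $C$. Substituting $\widehat\beta_2$ for $\beta_2$ therefore adds at most $C|\widehat\beta_2-\beta_2|$ to the error bounded in Supplement A.

For the lower bounds, fix an exposure path and take $f=0$. The mean vectors under $(\beta_1,\beta_2)=(0,0)$ and $(b,-b)$ have squared distance at most $m\ell b^2$. This gives the bound $c(m\ell)^{-1/2}$ for both coefficients. Setting $\beta_1=0$ and repeating Supplement B with $R$ in place of $E$ gives $cr_\infty$ for $\beta_2$. Setting $\beta_2=0$ and applying Theorem 2 gives the remaining bound for $\beta_1$. ∎

### E.2 Proof of Proposition 1

Take
$$f(t)=-\Big(\frac D{\pi B}\Big)^K\sin\Big(\frac{\pi(t-1/2)}D\Big).$$
This trend is admissible because $D\le B$. It is positive in exposed periods and negative in unexposed periods.

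Let $y_t\ge1/2$ be the distance from $t-1/2$ to $D\mathbb Z$, and put $\lambda=2D^{K-1}/(\pi B)^K$. Then $|f(t)|\ge\lambda y_t$. Since $\sum_tw_t=2$, the bias satisfies
$$\sum_tw_t|f(t)|\ge\lambda\sum_tw_ty_t\ge\lambda .$$
This is the first claim.

Let $v=\sum_tw_t^2$ be the variance of the estimator. For any $y>0$, at most $4my$ periods have $y_t\le y$. By the Cauchy–Schwarz inequality, their total weight is at most $(4myv)^{1/2}$, which equals one at $y=1/(4mv)$. The remaining periods have total weight at least one, so the bias is at least $\lambda/(4mv)$.

The estimation error is Gaussian. Therefore
$$\mathbb E|\widehat\beta-\beta|\ge\max\Big\{\frac\lambda{4mv},\sqrt{\frac{2v}\pi}\Big\}\ge c\Big(\frac\lambda m\Big)^{1/3}\ge c\,(D/B)^{K/3}\,T^{-1/3}.\qquad∎$$
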